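\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage[hyperfootnotes=false]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\cbr}[1]{\left\{#1\right\}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Moments and right tails of Bessel hitting times]{A short proof of universal estimates of moments and right tails of upward hitting times of Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Consider the time at which a Bessel process of index $\nu>-1$ first reaches a level above its starting point. Bednorz and \L ochowski determined its central and ordinary moments of order $p\ge2$ up to universal constants. They also determined its right tail beyond a constant multiple of the mean, up to universal constants in the value and in the argument. We give a short proof of these results, with one misprint corrected. The tails and the ordinary moments follow from a single conditional application of Markov's inequality, and an identity in law reduces the central moments to the ordinary ones.
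\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Bessel process, hitting times, moments, tails, Gaussian mixtures. \\
\textbf{MSC 2020 Classification:} 60G40, 60J60, 60E15.

\section{Introduction}

Fix $\delta>0$ and $0\le x_0<c$, and put $\nu=\delta/2-1>-1$. The Bessel process of dimension $\delta$ (or index $\nu$) started at $x_0$ is $X=\sqrt Z$, where $Z$ is the non-negative solution of
\[
Z_t=x_0^2+2\int_0^t\sqrt{Z_s}\dd\beta_s+\delta t
\]
and $\beta$ is a standard Brownian motion, see \cite[Chap.~XI]{RY}. We are interested in estimates of
\[
\tau^c:=\inf\cbr{t\ge0:X_t=c}
\]
which are \emph{universal}, meaning that their constants depend on none of the parameters.

The law of $\tau^c$ has long been known explicitly. Series expansions were found by Ciesielski and Taylor \cite{CT} for integer $\delta$ and $x_0=0$, and by Kent \cite{Kent} in general; see also \cite{HM}. Their terms change sign, so the size of the sum is hard to read off. Serafin \cite{Ser} estimated the density from both sides, with constants depending on $\nu$. Recently Clark \cite{Clark} approximated the law, for $x_0=0$, by finite Gamma convolutions.

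Universal estimates are due to Bednorz and \L ochowski \cite{BL}. Their Theorems 2.9, 2.10 and 2.11 give two-sided bounds for
\[
\|\tau^c-\E\tau^c\|_p,\qquad \|\tau^c\|_p\qquad\text{and}\qquad\P\rbr{\tau^c\ge t},
\]
where $p\ge2$ and $t$ is at least a constant multiple of $\E\tau^c$; in the tail bounds $t$ is rescaled by universal factors. (All our references to \cite{BL} are to the arXiv version of February 2021.) They start from Kent's representation of $\tau^c$ as a sum of independent exponential variables, each of which is deleted with a fixed probability $\alpha$. They first treat the central moments, using the Gluskin--Kwapie\'n theorem \cite{GK} and Bernstein's inequality. From these they deduce the ordinary moments, and from those, by the inequalities of Chebyshev and Paley--Zygmund, the tails.

In this note we prove the same three theorems, with one misprint corrected (Remark \ref{rem:misprint}), by going in the opposite direction. Let $S$ be Kent's sum and let $W$ be its first undeleted term. Markov's inequality, applied conditionally on the position of that term, gives
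\[
\P(W\ge t)\le\P(S\ge t),\qquad \P(S\ge2\E S+2t)\le2\P(W\ge t),\qquad t>0.
\]
This is the tail estimate, and its integrated form is the estimate of ordinary moments. For the central moments we observe that, if $S'$ is an independent copy of $S$, then
\[
S-S'\stackrel{\text{law}}{=}G\sqrt{2\tilde S},
\]
where $\tilde S$ is a sum of the same type with all parameters squared and $G$ is an independent standard Gaussian variable. So the central moments of $S$ can be read off from the ordinary moments of $\tilde S$. The three theorems are thus obtained without the inequalities of Gluskin--Kwapie\'n, Bernstein and Paley--Zygmund. Moreover, the tail bounds get explicit constants, and one computation covers the three ranges of $\alpha$ that are treated separately in \cite{BL}.

Several ingredients are borrowed. Conditioning on the first undeleted term, the resulting lower tail bound, and the idea of comparing the $n$th Bessel zero with $\nu+n$ are taken from \cite{BL}. For $\alpha=0$ our upper tail bound is a crude form of the usual Chernoff bound for sums of exponential variables, see Janson \cite{Jan}. For $\alpha=0$ the identity in law expresses the classical fact that the two-sided exponential law is a Gaussian mixture, see \cite{ENT}. Li and Tkocz \cite{LT}, whose argument is the closest to ours, used this fact to extend Janson's bounds to two-sided exponential variables and to reprove the corresponding case of \cite{GK}. What we add is that the Chernoff parameter may be chosen after the conditioning, and that the identity survives the random deletion, with $\alpha$ replaced by $\alpha^2$.

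The note is arranged as follows. Subsection \ref{sec:kent} recalls Kent's representation and the facts about Bessel zeros that we need. Subsection \ref{sec:aux} deals with general convolutions of elementary mixtures of exponential distributions having a common deletion probability. Subsection \ref{sec:appl} contains the theorems on $\tau^c$. The martingale bounds and the left tails, which are also studied in \cite{BL}, are not considered here.

\section{Estimates of moments and right tails of hitting times $\tau^c$}

For non-negative quantities we write $a\sim b$ if $C^{-1}b\le a\le Cb$ with a numerical constant $C$. As usual, $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\subsection{Kent's representation and zeros of Bessel functions}\label{sec:kent}

Let $\alpha\in[0,1)$, $q=1-\alpha$ and $a_1\ge a_2\ge\ldots\ge0$. Let $\kappa_1,\theta_1,\kappa_2,\theta_2,\ldots$ be independent, with $\P(\kappa_n=0)=\alpha$, $\P(\kappa_n=1)=q$ and $\theta_n$ exponential of mean $1$. Then
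\begin{equation}\label{eq:mgf}
\E e^{z\kappa_n\theta_n}=1+\frac{qz}{1-z}=\frac{1-\alpha z}{1-z},\qquad\operatorname{Re}z<1.
\end{equation}
We define
\[
S=\sum_{n\ge1}a_n\kappa_n\theta_n,\qquad N=\min\cbr{n\ge1:\kappa_n=1},\qquad W=a_N\theta_N.
\]
Note that $\P(N=n)=q\alpha^{n-1}$, and that $\theta_N$ is exponential of mean $1$ and independent of $N$.

Let $j_{\nu,1}<j_{\nu,2}<\ldots$ be the positive zeros of the Bessel function $J_\nu$. Kent's representation \cite{Kent} states that
\begin{equation}\label{eq:kent}
\tau^c\stackrel{\text{law}}{=}S\qquad\text{for}\qquad\alpha=\frac{x_0^2}{c^2},\quad a_n=\frac{2c^2}{j_{\nu,n}^2}.
\end{equation}
We shall also use Rayleigh's sums \cite[\S15.51]{Wat},
\begin{equation}\label{eq:rayleigh}
\sum_{n\ge1}\frac1{j_{\nu,n}^2}=\frac1{4(\nu+1)},\qquad\sum_{n\ge1}\frac1{j_{\nu,n}^4}=\frac1{16(\nu+1)^2(\nu+2)},
\end{equation}
and the inequalities $j_{\nu,2}>j_{\nu+1,1}>\nu+1$ \cite[\S\S15.22, 15.3]{Wat}, all valid for $\nu>-1$. The next estimate is well known, and much finer ones are available \cite{Breen}. We prove it for completeness.

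\begin{lemma}\label{lem:zeros}
For $\nu>-1$ and $n\ge2$ we have $(\nu+n)/2\le j_{\nu,n}\le10(\nu+n)$.
\end{lemma}

\begin{proof}
The function $f(y)=\sqrt y\,J_\nu(y)$ solves $f''+Qf=0$ with $Q(y)=1+(1/4-\nu^2)/y^2$. We apply Sturm's comparison theorem twice.

On $[2(\nu+2),\infty)$ we have $Q\ge3/4$, so every open subinterval of length $4>2\pi/\sqrt3$ contains a zero. Hence $j_{\nu,n}\le2(\nu+2)+4n\le10(\nu+n)$.

On $[2,\infty)$ we have $Q\le4$, so the zeros there are at least $\pi/2>1$ apart. The first sum in \eqref{eq:rayleigh} shows that $j_{\nu+1,1}>2$, so $j_{\nu,2}>\max\{2,\nu+1\}\ge(\nu+2)/2$. Hence $j_{\nu,n}\ge(\nu+2)/2+n-2\ge(\nu+n)/2$.
\end{proof}

\subsection{Auxiliary lemmas on convolutions}\label{sec:aux}

In this subsection $\alpha\in[0,1)$ and the sequence $a_1\ge a_2\ge\ldots\ge0$ are arbitrary.

\begin{lemma}\label{lem:tails}
If $\sum_na_n<\infty$, then for every $t>0$
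\[
\P(W\ge t)\le\P(S\ge t)\qquad\text{and}\qquad\P(S\ge2\E S+2t)\le2\P(W\ge t).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $W\le S$. We prove the second conditionally on $\{N=n\}$. On this event $S=a_n\theta_n+\sum_{k>n}a_k\kappa_k\theta_k$, and the variables on the right are independent of the event. If $a_n=0$, then $S=0$ there and nothing has to be proved. Otherwise put $s=1/(2a_n)$. Then $\E e^{sa_n\theta_n}=2$, and $sa_k\le1/2$ for $k>n$, so by \eqref{eq:mgf}
\begin{equation}\label{eq:chernoff}
\E\rbr{e^{sS}\mid N=n}\le2\prod_{k>n}(1+2sqa_k)\le2\exp\Big(2sq\sum_{k>n}a_k\Big)\le2e^{2s\E S}.
\end{equation}
By Markov's inequality,
\[
\P(S\ge2\E S+2t\mid N=n)\le2e^{-2st}=2e^{-t/a_n}=2\P(W\ge t\mid N=n).\qedhere
\]
\end{proof}

The next two statements are Corollary 2.5 (extended from $p\ge2$ to $p\ge1$) and Lemma 2.3 of \cite{BL}, written in terms of
\[
\|a_N\|_p=\Big(q\sum_{n\ge1}\alpha^{n-1}a_n^p\Big)^{1/p}.
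\]

\begin{corollary}\label{cor:moments}
If $\sum_na_n<\infty$ and $p\ge1$, then
\[
\|S\|_p\sim p\|a_N\|_p+q\sum_{n\ge1}a_n.
\]
\end{corollary}

\begin{proof}
Integrating the second inequality of Lemma \ref{lem:tails} against $pt^{p-1}\dd t$, we get $\E(S-2\E S)_+^p\le2^{p+1}\E W^p$. Therefore
\[
\max\cbr{\E S,\|W\|_p}\le\|S\|_p\le2\E S+4\|W\|_p.
\]
Here $\E S=q\sum_na_n$ and $\|W\|_p=\Gamma(p+1)^{1/p}\|a_N\|_p\sim p\|a_N\|_p$.
\end{proof}

\begin{lemma}\label{lem:central}
If $\sum_na_n^2<\infty$ and $p\ge2$, then the $L^2$-convergent series $Y=\sum_na_n(\kappa_n\theta_n-q)$ satisfies
\[
\|Y\|_p\sim p\|a_N\|_p+\Big(pq\sum_{n\ge1}a_n^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Define $\tilde S$ and $\tilde N$ in the same way as $S$ and $N$, with $\alpha^2$ and $a_n^2$ in place of $\alpha$ and $a_n$. Let $G$ be a standard Gaussian variable independent of $\tilde S$, and let $Y'$ be an independent copy of $Y$. Using \eqref{eq:mgf} twice, we find that for real $u$
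\[
\E e^{iu(Y-Y')}=\prod_{n\ge1}\left|\frac{1-i\alpha a_nu}{1-ia_nu}\right|^2=\prod_{n\ge1}\frac{1+\alpha^2a_n^2u^2}{1+a_n^2u^2}=\E e^{-u^2\tilde S}=\E e^{iuG\sqrt{2\tilde S}}.
\]
Thus $Y-Y'$ has the law of $G\sqrt{2\tilde S}$. Since $\E Y'=0$, Jensen's inequality and the triangle inequality give $\|Y\|_p\le\|Y-Y'\|_p\le2\|Y\|_p$. We have $\|G\|_p\sim\sqrt p$, so Corollary \ref{cor:moments}, applied to $\tilde S$ with the exponent $p/2\ge1$, yields
\[
\|Y\|_p^2\sim p\|\tilde S\|_{p/2}\sim p^2\|a_{\tilde N}\|_p^2+p(1-\alpha^2)\sum_{n\ge1}a_n^2.
\]
Clearly $1-\alpha^2\sim q$. Finally, $\P(\tilde N>n)=\P(N>n)^2$, so $a_{\tilde N}$ is distributed as the maximum of two independent copies of $a_N$. Hence $\|a_N\|_p\le\|a_{\tilde N}\|_p\le2\|a_N\|_p$.
\end{proof}

\subsection{Application to Bessel hitting times}\label{sec:appl}

From now on $\nu>-1$, $0\le x_0<c$, and $\alpha$, $a_n$ are given by \eqref{eq:kent}. We begin with the moments, that is, with Theorems 2.9 and 2.10 of \cite{BL}.

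\begin{theorem}\label{thm:moments}
Let $p\ge2$, $\alpha=x_0^2/c^2$ and
\[
M=\frac1{(\nu+2)^2}\rbr{\min\cbr{\nu+2,\frac1{1-\alpha}}}^{1/p}.
\]
Then
\begin{align}
\left\|\frac{\tau^c-\E\tau^c}{c^2}\right\|_p&\sim p(1-\alpha)^{1/p}\cbr{\frac1{j_{\nu,1}^2}+M}+\frac{\sqrt p\sqrt{1-\alpha}}{(\nu+1)\sqrt{\nu+2}},\label{eq:central}\\
\left\|\frac{\tau^c}{c^2}\right\|_p&\sim p(1-\alpha)^{1/p}\cbr{\frac1{j_{\nu,1}^2}+M}+\frac{1-\alpha}{\nu+1}.\label{eq:ordinary}
\end{align}
In both formulas $M$ may be replaced
\begin{itemize}
\item by $(\nu+2)^{-2+1/p}$ if $\alpha^{\nu+2}\ge1/2$;
\item by $(\nu+2)^{-2}\rbr{\log_2(1/\alpha)}^{-1/p}$ if $\alpha^{\nu+2}<1/2<\alpha$;
\item by $0$ if $\alpha\le1/2$, in which case also $1-\alpha\sim1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:central}, Corollary \ref{cor:moments}, \eqref{eq:kent} and \eqref{eq:rayleigh}, both \eqref{eq:central} and \eqref{eq:ordinary} follow from
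\begin{equation}\label{eq:goal}
\|j_{\nu,N}^{-2}\|_p\sim q^{1/p}\rbr{j_{\nu,1}^{-2}+M}.
\end{equation}
Put $m=\nu+2>1$ and $V=m^2/(m+N-1)^2\in(0,1]$. By Lemma \ref{lem:zeros}, which also gives $j_{\nu,1}<j_{\nu,2}\le10m$, we have pointwise
\begin{equation}\label{eq:pointwise}
j_{\nu,N}^{-2}\sim j_{\nu,1}^{-2}\mathbf 1_{\{N=1\}}+m^{-2}V.
\end{equation}
On the one hand,
\[
\E V^p\le\E V\le\min\Big\{1,\ q\sum_{k\ge0}\frac{m^2}{(m+k)^2}\Big\}\le\min\{1,q(1+m)\}\le2\min\{1,qm\}.
\]
On the other hand, $V\ge1/4$ when $N\le m+1$, so
\[
4^p\,\E V^p\ge\P(N\le m+1)\ge1-\alpha^m\ge1-e^{-qm}\ge\tfrac12\min\{1,qm\}.
\]
Hence $m^{-2}\|V\|_p\sim m^{-2}(\min\{1,qm\})^{1/p}=q^{1/p}M$. Taking norms in \eqref{eq:pointwise} proves \eqref{eq:goal}.

It remains to rewrite $M=m^{-2}(\min\{m,1/q\})^{1/p}$ in the three listed cases. In the first, $e^{-qm}\ge\alpha^m\ge1/2$, so the minimum equals $m$. In the second, $\ell=\log_2(1/\alpha)$ satisfies $1/\ell<m$ and $q\le\ell\le2q$, so the minimum lies between $1/\ell$ and $2/\ell$. In the third, $M\le2m^{-2}\le200j_{\nu,1}^{-2}$.
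\end{proof}

\begin{remark}\label{rem:misprint}
In the second case of \cite[Theorem 2.10]{BL} the factor $(\nu+2)^{-2}$ is printed as $(\nu+1)^{-2}$, although the proof there gives $(\nu+2)^{-2}$. The two versions are equivalent for $\nu\ge-1/2$, but the printed one fails as $\nu\downarrow-1$. Indeed, the second case then forces $\alpha\to1/2$, so for $p=2$ the printed expression is at least of order $(\nu+1)^{-2}$. However, $\|\tau^c\|_2\le\sqrt2\sum_na_n\le c^2/(\nu+1)$.
\end{remark}

Next comes Theorem 2.11 of \cite{BL}, with explicit constants.

\begin{theorem}\label{thm:tails}
Let $\alpha=x_0^2/c^2$ and
\[
H(t)=(1-\alpha)\cbr{\exp\rbr{-\frac{j_{\nu,1}^2}{2c^2}t}+\sum_{n\ge2}\alpha^{n-1}\exp\rbr{-\frac{(\nu+n)^2}{2c^2}t}}.
\]
Then
\[
\P(\tau^c\ge10t)\le2H(t)\quad\text{for }t\ge\E\tau^c,\qquad\P(\tau^c\ge t/100)\ge H(t)\quad\text{for }t>0.
\]
\end{theorem}

\begin{proof}
We have $\P(W\ge t)=q\sum_{n\ge1}\alpha^{n-1}\exp\rbr{-j_{\nu,n}^2t/(2c^2)}$. Comparing term by term with the help of Lemma \ref{lem:zeros}, we obtain
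\[
\P(W\ge4t)\le H(t)\le\P(W\ge t/100).
\]
Both claims now follow from Lemma \ref{lem:tails}, because $10t\ge2\E\tau^c+2\cdot4t$ when $t\ge\E\tau^c$.
\end{proof}

This completes the proof of the three theorems. We end with two complements, which recover the other two forms in which the tail estimates appear in \cite{BL}. The first is the closed formula of \cite[Corollary 2.12]{BL}.

\begin{corollary}
For $t>0$ put $u=t/(2c^2)$. Let $n_1$ be the least integer $n\ge2$ with $(\nu+n)^2u\ge1$, and let $n_2$ be the least integer $n>n_1$ with $(\nu+n)^2u\ge(\nu+n_1)^2u+1$. Put $L=\min\cbr{\lceil1/\ln(1/\alpha)\rceil,n_2}$, with $L=1$ if $\alpha=0$. Then the function $H$ of Theorem \ref{thm:tails} satisfies
\[
H(t)\sim(1-\alpha)\cbr{e^{-j_{\nu,1}^2u}+\alpha L\,e^{-(\nu+2)^2u}}.
\]
\end{corollary}

\begin{proof}
We may assume that $\alpha>0$. With $m=\nu+2$ and $\varphi(k)=k\ln(1/\alpha)+((m+k)^2-m^2)u$, we have to show that $\sum_{k\ge0}e^{-\varphi(k)}\sim L$.

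The function $\varphi$ is increasing and convex on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(L)\ge1$. Hence $\varphi(k)\ge\lfloor k/L\rfloor$, and the sum is at most $2L$.

Conversely, either $n_1=2$ or $(\nu+n_1)^2u\le4(\nu+n_1-1)^2u<4$. In both cases the minimality of $n_2$ gives $(\nu+n_2-1)^2u\le m^2u+5$. Thus $\varphi(k)\le6$ for $0\le k\le\max\{0,L-3\}$, and the sum is at least $e^{-6}L/3$.
\end{proof}

\begin{remark}
The second complement is \cite[Proposition 2.8]{BL}, which we did not need. It concerns all $t>0$ and any $S$ as in Lemma \ref{lem:tails}. Put $r_n=q\sum_{k>n}a_k$ and $p_n=(t-r_n)/a_n$, with $p_n=\infty$ if $a_n=0$. Let $\psi_n=1$ if $p_n<2$ and $\psi_n=e^{-p_n}$ otherwise. Then
\[
\P(S\ge4t)\le\E\psi_N\le8\P(S\ge t/4).
\]
To see this, condition on $N=n$; we may assume that $a_n>0$. By \eqref{eq:chernoff}, the conditional probability of $\{S\ge4t\}$ is at most $\min\{1,2e^{-2p_n}\}\le\psi_n$. For the other inequality, note that $S$ has conditional mean $a_n+r_n$ and conditional variance at most $a_n^2+2a_nr_n\le(a_n+r_n)^2$. If $t\le2(a_n+r_n)$, the Paley--Zygmund inequality gives $\P(S\ge t/4\mid N=n)\ge1/8$. Otherwise $p_n>2$ and $t<2p_na_n$, so this probability is at least $\P(a_n\theta_n\ge t/4)\ge e^{-p_n}=\psi_n$.
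\end{remark}

\end{document}
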